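# The maximum of a Gaussian assignment field over a permutation group with small bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assignment problem with independent standard Gaussian gains, the optimal value is known to grow as if the values of all $n!$ assignments were independent. We ask what happens when only the permutations in a subgroup $G$ are allowed. The orders of the groups that $G$ induces on unions of orbits determine a convex polygon, which gives an explicit upper bound $\Phi_G$ on the expected maximum. We prove that this bound is asymptotically attained whenever the induced groups all have bases of size $o(\Phi_G^2)$. No condition on the degree or on the number of orbits is needed. Under the same hypothesis, we find the dimension of the set of near-optimal assignments. In particular, transitive groups with base size $o(\log|G|)$ give extremal fields, whereas base size $O(\log|G|)$ is not enough. The main tool is an inequality between posterior entropy and posterior overlap in a planted version of the problem.

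*Keywords:* base size, extremal field, Gaussian random field, near maximal set, permutation group, random assignment

## 1. Introduction: assignments restricted to a group

The assignment problem asks for a permutation $u$ of $[n]=\{1,\dots,n\}$ that maximizes the total gain $\sum_i c(i,u(i))$. Mordant and Segers (2021) took the gains to be independent and standard Gaussian, and regarded the standardized totals as a random field on the symmetric group $\mathcal S_n$. With a greedy construction, they showed that its expected maximum is asymptotic to $\sqrt{2\log(n!)}$. In general, a field of $N\to\infty$ standard Gaussian variables is called *extremal* if its expected maximum is asymptotic to $\sqrt{2\log N}$ (Chatterjee, 2014, Chapter 8).

The result has been extended to other distributions of the gains (Lifshits and Tadevosian, 2022), to structures such as spanning trees and Hamilton cycles (Cheng et al., 2023), and to rectangular matrices (Moskalenko, 2025). We keep the Gaussian matrix and vary the group.

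**Definition 1.1.** Let $G$ be a subgroup of $\mathcal S_n$ of order $N\ge2$, and put $L=\log N$. Given an $n\times n$ matrix $c$ of independent standard Gaussian variables, the *Gaussian assignment field of $G$* is
$$g_u=\frac1{\sqrt n}\sum_{i=1}^n c(i,u(i)),\qquad u\in G.$$
Its $k$th largest value is denoted by $M_{G,k}$ and its maximum by $M_G$. Its *near maximal set* is
$$A_G(\epsilon)=\{u\in G:g_u>(1-\epsilon)\,\mathbb E M_G\}.$$

The correlation of $g_u$ and $g_v$ is the proportion of points fixed by $u^{-1}v$. These fields form a wide class. It contains systems of coupled assignment problems, Gaussian branching random walks, and the Sherrington–Kirkpatrick model. When can $\mathbb E M_G$ be found, as it can for $\mathcal S_n$, by counting alone?

The order of $G$ is not the only relevant count. If the elements of $G$ have few distinct restrictions to a large set of rows, then those rows can contribute little. Write $u_I$ for the restriction of $u$ to $I\subseteq[n]$, and put
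$$h(I)=\log\bigl|\{u_I:u\in G\}\bigr|.$$
We call $I$ *invariant* if it is a union of orbits, possibly empty. In that case, $e^{h(I)}$ is the order of the group induced on $I$.

**Definition 1.2.** The *profile* of $G$ is the greatest convex function $\Lambda$ on $[0,1]$ such that $\Lambda(|I|/n)\le h(I)$ for every invariant $I$. Put
$$\Phi_G=\int_0^1\sqrt{2\Lambda'(x)}\,dx .$$
More generally, for $t\in[0,L]$, choose $\theta\ge0$ with $\int_0^1\min(\Lambda',\theta)=t$ and put
$$\Phi(t)=\int_0^1\sqrt{2\min(\Lambda'(x),\theta)}\,dx .$$

Thus $\Phi_G=\Phi(L)$. Since $d\Phi/dt=(2\theta)^{-1/2}$, the function $\Phi$ is concave and strictly increasing. If $G$ is transitive, then $\Lambda(x)=Lx$ and $\Phi(t)=\sqrt{2t}$.

The accuracy of these counts is controlled by a classical parameter of permutation groups.

**Definition 1.3.** A *base* of an invariant set $I$ is a subset $J\subseteq I$ such that $u_J$ determines $u_I$ for $u\in G$. Let $b(I)$ be the smallest size of a base of $I$, and let $B$ be the maximum of $b(I)$ over all invariant $I$.

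For a transitive group, $B$ is the usual base size. We always have $1\le B\le\min(n,\log_2N)$.

Our first main result, Theorem 2.2, shows that $\mathbb E M_G/\Phi_G\to1$ whenever $\Phi_G^2/B\to\infty$. It also covers $M_{G,k}$ for $k\le N/2$, and so gives the dimension of the near maximal set. For $\mathcal S_n$ we have $\Phi_G^2/B\sim2\log n$, which recovers the result of Mordant and Segers. Our second main result, Theorem 2.5, has a smaller error term for groups with few orbits.

For fields with a transitive symmetry group, the Dudley–Fernique theorem gives the expected maximum up to a constant factor (Fernique, 1975). Our concern is the constant. The closest results we know of are the convex hull formulas for the generalized and continuous random energy models (Derrida, 1985; Bovier and Kurkova, 2004) and the solution of a non-hierarchical version by Bolthausen and Kistler (2006). These models correspond to particular abelian groups, and Definition 1.2 is patterned on their formulas. The last paper uses a truncated second moment, summed over the boundedly many ways in which two configurations can agree. In our setting there may be up to $2^n$ such patterns, with $n$ far larger than $L$. Chatterjee, Dembo and Ding (2013) found the dimension of the level sets of extremal fields and asked for a criterion for extremality. Corollary 2.3 provides one for groups with $B=o(L)$.

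Our proofs compare the matrix $c$ with one in which a good assignment has been planted, as in Achlioptas and Coja-Oghlan (2008) and Niles-Weed and Zadik (2020). The idea of combining symmetry, a derivative formula for information, and a threshold or variance inequality comes from coding theory (Kudekar et al., 2017; Reeves and Pfister, 2024). We have not found Lemmas 3.2 and 3.3, through which the base size enters, in the literature.

Section 2 states the results and gives examples, Section 3 contains the proofs, and Section 4 lists what remains open.

## 2. Main results

Counting gives an upper bound for every group.

**Proposition 2.1.** *For every $G$ and every integer $1\le k<N$,*
$$\mathbb E M_{G,k}\le\Phi\bigl(\log(N/k)\bigr)\le\sqrt{2\log(N/k)} .$$

The first inequality is nearly an equality as soon as its right-hand side is large compared with $\sqrt B$.

**Theorem 2.2.** *There is a universal constant $C$ with the following property. For every $G$ and every integer $1\le k\le N/2$, with $\varphi=\Phi(\log(N/k))$,*
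$$0\le\varphi-\mathbb E M_{G,k}\le C\Bigl(B\,\varphi\,\log\bigl(2+\varphi^2/B\bigr)\Bigr)^{1/3}.$$
*In particular, $\mathbb E M_G/\Phi_G\to1$ along every sequence of permutation groups with $\Phi_G^2/B\to\infty$.*

**Corollary 2.3.** *Consider a sequence of permutation groups with $N\to\infty$.*

*(i) If $B=o(L)$, then the field is extremal if and only if*
$$\max_{I\text{ invariant}}\Bigl(\frac{|I|}{n}-\frac{h(I)}{L}\Bigr)\to0 .$$

*(ii) If the groups are transitive and $B=o(L)$, then the field is extremal. For transitive groups, $B=o(L)$ holds if and only if, for each fixed $m$, the largest subgroup whose orbits all have at most $m$ points has order $N^{o(1)}$.*

*(iii) If $G$ has no fixed point and every nontrivial normal subgroup has the same orbits as $G$, then the field is extremal.*

By (ii), a transitive group can fail to be extremal only if it contains a large subgroup with short orbits. Part (iii) covers primitive and quasiprimitive groups. It also covers every action of a simple group without fixed points, however many orbits it has.

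The next result concerns the near maximal set, whether or not the field is extremal.

**Corollary 2.4.** *Consider a sequence of permutation groups with $\Phi_G^2/B\to\infty$. Fix $\epsilon\in(0,1)$ and let $t_\epsilon$ solve $\Phi(t_\epsilon)=(1-\epsilon)\Phi_G$. Then*
$$\frac{\log|A_G(\epsilon)|}{L}-\Bigl(1-\frac{t_\epsilon}{L}\Bigr)\to0\quad\text{in probability.}$$

For transitive groups, the dimension is $1-(1-\epsilon)^2$, in agreement with Chatterjee, Dembo and Ding (2013).

When there are few orbits, a different argument gives a better bound for the maximum.

**Theorem 2.5.** *Let $b$ be the sum of $b(\Delta)$ over the orbits $\Delta$ of $G$. Then*
$$0\le\Phi_G-\mathbb E M_G\le\sqrt b\,\Bigl(1+\sqrt{\log(e+8L/b)}\Bigr).$$
*If $G$ is transitive, then $\Phi_G=\sqrt{2L}$ and $b$ is the base size of $G$.*

We end this section with three examples. By repeating orbits, each type of orbit can be given any rational share of the $n$ points.

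*Two coupled assignment problems.* Let $G=\mathcal S_m\times\mathcal S_m$ act on copies of the rows, the columns and the cells of an $m\times m$ array. Suppose that the rows have share $\alpha$ and the columns have share at most $\alpha$. Here $B\le2m=o(L)$ as $m\to\infty$. The field is extremal if $\alpha\le1/2$. For fixed $\alpha>1/2$, the profile has a corner at $(\alpha,L/2)$, and
$$\frac{\mathbb E M_G}{\sqrt{2L}}\to\frac{\sqrt\alpha+\sqrt{1-\alpha}}{\sqrt2}.$$

*Random energy models.* Let $\mathbb Z/2^d$ act on copies of its quotients $\mathbb Z/2^j$, with shares $w_1,\dots,w_d>0$. The field is a binary branching random walk with step variances $w_j$, and $B=1$. Theorem 2.2 gives the known convex hull formula, with an error bound that is uniform in the variances. A product of $p$ cyclic groups acting on its subproducts gives the model of Bolthausen and Kistler (2006). There $B\le p$, so $p$ may now grow, subject only to $p=o(\Phi_G^2)$.

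*The hypothesis cannot be dropped.* Fix $m\ge2$ and let the wreath product of cyclic groups $C_m\wr C_p$ act transitively on $mp$ points, with $p\to\infty$. Then $B=p$ and $\Phi_G^2/B\to2\log m$. Moreover,
$$M_G=\max_{t\le p}\frac1{\sqrt p}\sum_{j\le p}\max_{a\le m}\xi_{t,j,a}$$
for independent standard Gaussian variables $\xi_{t,j,a}$. Let $\mu_m$ be the expected maximum of $m$ such variables. Gaussian concentration gives $\mathbb E M_G=\sqrt p\,\mu_m+O(\sqrt{\log p})$, and hence
$$\mathbb E M_G/\Phi_G\to\mu_m/\sqrt{2\log m}<1.$$
So no fixed lower bound on $\Phi_G^2/B$ suffices. In this example the error in Theorem 2.5 has exact order $\sqrt b$.

## 3. Proofs

Throughout, $U$ is uniform on $G$ and independent of $c$. We write $H$ for entropy and $\operatorname{MI}$ for mutual information. Since $h(I)=H(U_I)$, the function $h$ is monotone and submodular. For $y\in[0,\infty)^n$, put
$$y(I)=\sum_{i\in I}y_i,\qquad \operatorname{val}(y)=\frac1{\sqrt n}\sum_{i=1}^n\sqrt{2y_i}.$$
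We call $y$ *invariant* if it is constant on orbits. The vector in the next lemma is the lexicographically optimal base of Fujishige (1980).

**Lemma 3.1.** *There is an invariant $y^*\in[0,\infty)^n$ such that $y^*(I)\le h(I)$ for all $I$, with equality for every level set $I=\{i:y^*_i\le r\}$. On $((j-1)/n,j/n)$, the slope $\Lambda'$ is $n$ times the $j$th smallest entry of $y^*$.*

*Proof.* Let $y^*$ maximize $\operatorname{val}(y)$ subject to $y(I)\le h(I)$ for all $I$. The maximizer is unique by strict concavity. It is therefore invariant, because $h(wI)=h(I)$ for $w\in G$.

Call $I$ tight if $y^*(I)=h(I)$. By submodularity, unions and intersections of tight sets are tight. Each $i$ lies in a tight set, since otherwise $y_i^*$ could be increased. Let $T_i$ be the smallest such set. If some $j\in T_i$ had $y_j^*>y_i^*$, then moving a little mass from $j$ to $i$ would respect the constraints and increase $\operatorname{val}$. Hence every level set is a union of sets $T_i$, and so is tight.

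Consider the polygon whose height at $j/n$ is the sum of the $j$ smallest entries of $y^*$. It is convex and lies on or below every point $(|I|/n,h(I))$. Its corners and endpoints correspond to level sets, which are invariant and tight. It is therefore the graph of $\Lambda$. ∎

For $t\in(0,L]$ and $\theta$ as in Definition 1.2, put $y_i^t=\min(y_i^*,\theta/n)$. This vector is invariant, and
$$y^t(I)\le h(I)\ \text{ for all }I,\qquad y^t([n])=t,\qquad\operatorname{val}(y^t)=\Phi(t).\tag{1}$$

*Proof of Proposition 2.1.* The second inequality is Jensen's. For a family $X=(X_u)_{u\in G}$, let $\bar M(X)$ be the average of its $k$ largest values. This functional is sublinear and is at least the $k$th largest value.

Suppose the $X_u$ are centered Gaussian with variance $\sigma^2$. For $\beta>0$ we have $e^{\beta\bar M(X)}\le k^{-1}\sum_ue^{\beta X_u}$. Taking expectations and optimizing over $\beta$ gives
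$$\mathbb E\bar M(X)\le\sigma\sqrt{2\log(N/k)}.$$
If $X_u$ depends on $u$ only through $u_I$, the usual bound for a maximum also gives $\mathbb E\bar M(X)\le\sigma\sqrt{2h(I)}$.

Let $y=y^t$ with $t=\log(N/k)$. Put $s_i=\sqrt{2y_i}$, $I_r=\{i:s_i\le r\}$ and
$$X_u^r=\sum_{i\in I_r}s_i\,c(i,u(i)).$$
These variables have variance $2y(I_r)$. If $I_r\neq[n]$, then $y(I_r)=h(I_r)$ by Lemma 3.1. If $I_r=[n]$, then $y(I_r)=\log(N/k)$. In both cases,
$$\mathbb E\bar M(X^r)\le2y(I_r)=\sum_{i\in I_r}s_i^2.$$

Since $h(I_0)=0$, the rows in $I_0$ add the same centered variable to every $g_u$. For the other rows,
$$\sum_{i\notin I_0}c(i,u(i))=\int_0^\infty X_u^r\,\frac{dr}{r^2}.$$
Sublinearity now yields
$$\sqrt n\,\mathbb E M_{G,k}\le\int_0^\infty\sum_{i\in I_r}s_i^2\,\frac{dr}{r^2}=\sum_is_i=\sqrt n\,\Phi(t).\qquad∎$$

For the lower bounds we plant an assignment. Given $y\in[0,\infty)^n$, let $x_u$ be the matrix with entries $\sqrt{2y_i}$ at the positions $(i,u(i))$ and zeros elsewhere. Put
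$$Y_\tau=\sqrt\tau\,x_U+c\quad(0\le\tau\le1),\qquad Y=Y_1 .$$
Let $D(y)$ be the Kullback–Leibler divergence of the law of $Y$ from that of $c$. Conditionally on $U$, the divergence is $\|x_U\|^2/2=y([n])$. Therefore
$$D(y)=y([n])-\operatorname{MI}(U;Y).\tag{2}$$

We use three standard facts about a function $f$ of the matrix (Boucheron, Lugosi and Massart, 2013, Chapters 3–5). The Poincaré inequality states that $\operatorname{Var}f(c)\le\mathbb E\|\nabla f(c)\|^2$. If $f$ is $\sqrt w$-Lipschitz, then $\mathbb Ee^{\beta(f(c)-\mathbb Ef(c))}\le e^{\beta^2w/2}$ for all $\beta$. Finally, the transportation lemma gives
$$\mathbb Ee^{\beta f(c)}\le e^{\beta^2w/2}\ \text{ for all }\beta>0\quad\Longrightarrow\quad\mathbb Ef(Y)\le\sqrt{2wD(y)}.\tag{3}$$

For $I\subseteq[n]$ and $i\in[n]$, define the average posterior overlap
$$q_i^I=\int_0^1\mathbb E\sum_{j}\mathbb P\bigl(U(i)=j\mid Y_\tau,U_I\bigr)^2\,d\tau .$$
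The next lemma shows that if this overlap is not small, then $U(i)$ has bounded posterior entropy, however long the orbit of $i$ is.

**Lemma 3.2.** *For all $y$, $I$ and $i$,*
$$\operatorname{MI}(U;Y\mid U_I)=\sum_{j=1}^ny_j(1-q_j^I)\tag{4}$$
*and*
$$q_i^I\;H\bigl(U(i)\mid Y,U_I\bigr)\le9.\tag{5}$$

*Proof.* Let $\hat x^I=\mathbb E(x_U\mid Y_\tau,U_I)$. The formula of Guo, Shamai and Verdú (2005), applied conditionally on $U_I$, states that
$$\frac d{d\tau}\operatorname{MI}(U;Y_\tau\mid U_I)=\tfrac12\,\mathbb E\|x_U-\hat x^I\|^2.\tag{6}$$
Computing the right-hand side row by row and integrating gives (4).

Put $I'=I\cup\{i\}$ and $E(\tau)=H(U(i)\mid Y_\tau,U_I)$. By the chain rule,
$$E(\tau)=H(U(i)\mid U_I)-\operatorname{MI}(U;Y_\tau\mid U_I)+\operatorname{MI}(U;Y_\tau\mid U_{I'}).$$
So (6) and Pythagoras' theorem give
$$E'(\tau)=-\tfrac12\,\mathbb E\|\hat x^{I'}-\hat x^I\|^2.\tag{7}$$

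Fix $\tau$. Let $F\ge0$ be minus the logarithm of the posterior probability, given $Y_\tau$ and $U_I$, of the true value of $U(i)$. All the $x_v$ have the same norm, so
$$F=\log\sum_{v:\,v_I=U_I}e^{\sqrt\tau\langle x_v,Y_\tau\rangle}-\log\sum_{v:\,v_{I'}=U_{I'}}e^{\sqrt\tau\langle x_v,Y_\tau\rangle}.$$
We have $\mathbb EF=E(\tau)$, and $\mathbb Ee^{-F}$ is the integrand in the definition of $q_i^I$.

The conditional law of $F$ given $U=u$ does not depend on $u$. To see this, relabel the columns by $u^{-1}$ and replace $v$ by $u^{-1}v$ in the sums. The gradient of $F$ with respect to $c$ is $\sqrt\tau(\hat x^I-\hat x^{I'})$. Hence the Poincaré inequality and (7) give
$$\operatorname{Var}F\le-2\tau E'(\tau).$$

We may assume that $E(1)>0$. Since $E$ is nonincreasing, Chebyshev's inequality yields
$$\mathbb Ee^{-F}\le e^{-E(\tau)/2}+\mathbb P\bigl(F<E(\tau)/2\bigr)\le e^{-E(1)/2}-\frac{8E'(\tau)}{E(\tau)^2}.$$
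Integrating over $\tau$, we obtain $q_i^I\le e^{-E(1)/2}+8/E(1)\le9/E(1)$. ∎

**Lemma 3.3.** *Let $\eta>0$, and let $y$ be an invariant vector with $(1+\eta)\,y(I)\le h(I)$ for all invariant $I$. Then, with $\log_+=\max(\log,0)$,*
$$D(y)\le\frac{9B}{\eta}\Bigl(1+\log_+\frac{\eta\,y([n])}{9B}\Bigr).$$

*Proof.* Write $\psi(I)=H(U_I\mid Y)$. Choose an invariant set $I$ that minimizes $\psi(I)-\eta\,y(I)$. Comparison with the empty set gives $\psi(I)\le\eta\,y(I)$, and so $h(I)-\psi(I)\ge y(I)$. By the chain rule and (4),
$$\operatorname{MI}(U;Y)=h(I)-\psi(I)+\operatorname{MI}(U;Y\mid U_I)\ge y(I)+\sum_{i\notin I}y_i(1-q_i^I).$$
For $\delta\in(0,1]$, put $I_\delta=\{i:q_i^I\ge\delta\}$. Then (2) gives
$$D(y)\le\sum_{i\notin I}y_iq_i^I=\int_0^1y(I_\delta\setminus I)\,d\delta.\tag{8}$$

The set $I_\delta$ contains $I$, because $q_i^I=1$ for $i\in I$. It is also invariant. Indeed, let $w\in G$. Since $y$ is invariant, the pair $(U\circ w,\,Y_\tau(w(\cdot),\cdot))$ has the same law as $(U,Y_\tau)$. Since $I$ is invariant, $(U\circ w)_I$ and $U_I$ determine each other. Thus $q^I_{w(i)}=q_i^I$.

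Consequently, $I_\delta$ has a base $J\subseteq I_\delta$ with $|J|\le B$. By (5),
$$\psi(I_\delta)\le\psi(I)+\sum_{i\in J}H\bigl(U(i)\mid Y,U_I\bigr)\le\psi(I)+\frac{9B}\delta .$$
The choice of $I$ now forces $\eta\,y(I_\delta\setminus I)\le9B/\delta$. The integrand in (8) is therefore at most $\min\{y([n]),\,9B/(\eta\delta)\}$, and integration gives the claim. ∎

*Proof of Theorem 2.2.* The first inequality is Proposition 2.1. Put $\lambda=\varphi^2/B$. Since $k\le N/2$, we have $M_{G,k}\ge M_{G,N+1-k}$, and the latter has the law of $-M_{G,k}$. Thus $\mathbb EM_{G,k}\ge0$. By enlarging $C$, we may therefore assume that $\lambda$ exceeds any given universal constant. Put
$$\eta=\Bigl(\frac{\log\lambda}{\lambda}\Bigr)^{1/3},\qquad t=\log(N/k),\qquad y=\frac{y^t}{1+\eta},\qquad T=y([n])=\frac t{1+\eta}.$$
Regard $g_u$ as a function of the matrix, and let $f$ be the $k$th largest of these functions. We must show that $\mathbb Ef(c)\ge\varphi-O(\eta\varphi)$.

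*Step 1: the planted matrix.* Let $S(z)$ be a set of $k$ permutations with the largest values of $g_u(z)$, with ties broken by a fixed rule. Given $U=u$, the density of $Y$ with respect to the law of $c$ is $e^{\ell_u}$, where $\ell_u(z)=\langle x_u,z\rangle-T$. The variable $\ell_U(Y)$ is Gaussian with mean $T$ and variance $2T$. Splitting according to whether it exceeds $(1+\eta/2)T$, we find
$$\mathbb P\bigl(U\in S(Y)\bigr)\le\frac8{\eta^2T}+\frac{e^{(1+\eta/2)T}}N\sum_u\mathbb P\bigl(u\in S(c)\bigr)=\frac8{\eta^2T}+e^{-\eta T/2}.$$
This is at most $1/4$ for large $\lambda$, because $T\ge\varphi^2/4\ge\lambda/4$.

The variable $g_U(Y)$ is Gaussian with mean $\operatorname{val}(y)$, and $f(Y)\ge g_U(Y)$ whenever $U\notin S(Y)$. Hence $\mathbb P(f(Y)\ge\operatorname{val}(y))\ge1/4$. The function $f$ is 1-Lipschitz, and relabelling the columns shows that the law of $f(Y)$ given $U=u$ does not depend on $u$. So $\operatorname{Var}f(Y)\le1$. Chebyshev's inequality and (1) give
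$$\mathbb Ef(Y)\ge\operatorname{val}(y)-2\ge(1-\eta/2)\varphi-2.\tag{9}$$

*Step 2: removing the planted assignment.* As $T$ may be much larger than $\varphi^2$, we group the rows by the size of $y_i$. The numbers $\sigma_i=\sqrt{2ny_i}$ have average $\operatorname{val}(y)\le\varphi$. Put $J_{-1}=\varnothing$ and $J_j=\{i:\sigma_i\le2^j\varphi\}$ for $j\ge0$. These sets are invariant, and
$$w_j:=\frac{|J_j\setminus J_{j-1}|}n\le2^{1-j},\qquad y(J_j)=\frac1{2n}\sum_{i\in J_j}\sigma_i^2\le2^{j-1}\varphi^2 .$$
By (1), Lemma 3.3 applies to $y\mathbf 1_{J_j}$ and gives
$$D(y\mathbf 1_{J_j})\le\frac{9B}\eta\,(1+j+\log\lambda).$$

Let $f_j$ be obtained from $f$ by integrating out the rows outside $J_j$ against the standard Gaussian measure. Then $f_{-1}=\mathbb Ef(c)$, and $f_j=f$ for large $j$. Given the rows in $J_{j-1}$, the difference $f_j-f_{j-1}$ is a centered, $\sqrt{w_j}$-Lipschitz function of the rows in $J_j\setminus J_{j-1}$. It therefore satisfies the hypothesis of (3) with $w=w_j$.

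This difference involves only the rows in $J_j$, whose planted law is the same for $y$ as for $y\mathbf 1_{J_j}$. Applying (3) with the latter vector and summing over $j$, we get
$$\mathbb Ef(Y)-\mathbb Ef(c)\le\sum_{j\ge0}\sqrt{2w_jD(y\mathbf 1_{J_j})}\le C'\sqrt{\frac{B\log\lambda}\eta}=C'\eta\varphi$$
for a universal $C'$. Finally, $\eta\varphi\ge\eta\sqrt\lambda\ge2$ for large $\lambda$. Together with (9), this completes the proof. ∎

*Proof of Corollary 2.3.* (i) The error bound in Theorem 2.2 increases with $\varphi$, and $\Phi_G\le\sqrt{2L}$. So $B=o(L)$ implies $\mathbb EM_G=\Phi_G+o(\sqrt L)$. The function $p=\Lambda'/L$ is a nondecreasing probability density on $[0,1]$, and $\Phi_G/\sqrt{2L}=\int\sqrt p$. By the equivalence of Hellinger and total variation convergence, this tends to one if and only if $\int|p-1|\to0$. Since $p$ is monotone,
$$\frac12\int_0^1|p-1|=\max_{x\in[0,1]}\Bigl(x-\frac{\Lambda(x)}L\Bigr)=\max_{I\text{ invariant}}\Bigl(\frac{|I|}n-\frac{h(I)}L\Bigr).$$

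(ii) The first claim follows from (i). A subgroup whose orbits have at most $m$ points has order at most $m^B$, which gives one direction of the second claim.

Conversely, fix $m\ge2$. Starting from $G$, pass to the stabilizer of a point in an orbit longer than $m$, for as long as there is one. After at most $L/\log m$ steps we reach a subgroup $K$ whose orbits have at most $m$ points. At most $\log_2|K|$ further points complete a base. Thus $\limsup B/L\le1/\log m$ for every $m$.

(iii) In any orbit $\Delta$, choose a system of $n'\ge2$ blocks on which $G$ acts primitively. The kernel of this action is normal and is not transitive on $\Delta$, so it is trivial. In particular, $n'!\ge N$. By Halasi, Liebeck and Maróti (2019, Theorem 1.1), a primitive group of degree $n'$ and order $N$ has a base of size at most $2\log N/\log n'+24$. Taking one point from each block of such a base gives a subset of $\Delta$ with trivial pointwise stabilizer. Its size is $o(L)$, uniformly in $\Delta$. Hence $B=o(L)$, and $h(I)=L$ for every nonempty invariant $I$. Now apply (i). ∎

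*Proof of Corollary 2.4.* Theorem 2.2 and the bound $\operatorname{Var}M_{G,k}\le1$ show that, for any sequence of integers $1\le k\le N/2$,
$$M_{G,k}=\Phi(\log(N/k))+o_{\mathbb P}(\Phi_G).\tag{10}$$
Also, $\mathbb EM_G=(1+o(1))\Phi_G$ and $N\to\infty$.

Fix $\delta\in(0,\epsilon)$. The chord of $\Phi$ over $[t_\epsilon,L]$ has slope at least $\epsilon\Phi_G/L$. By concavity, $t_\epsilon\le(1-\epsilon)L$, and for $t\in[0,L]$ we have
$$\begin{aligned}\Phi(t)&\ge(1-\epsilon+\epsilon\delta)\Phi_G&&\text{if }t\ge t_\epsilon+\delta L,\\ \Phi(t)&\le(1-\epsilon-\epsilon\delta)\Phi_G&&\text{if }t\le t_\epsilon-\delta L.\end{aligned}$$

Put $k_-=\lfloor Ne^{-t_\epsilon-\delta L}\rfloor$ and $k_+=\lceil Ne^{-t_\epsilon+\delta L}\rceil$. Eventually $1\le k_-\le N/2$, so (10) gives $|A_G(\epsilon)|\ge k_-$ with probability tending to one. If $k_+\le N/2$, it likewise gives $|A_G(\epsilon)|<k_+$. Otherwise $|A_G(\epsilon)|\le N<2k_+$. Since $\delta$ is arbitrary, the claim follows. ∎

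For Theorem 2.5 we need the concavity of Gaussian mutual information in the signal powers. This is due to Payaró and Palomar (2009); see also Kireeva and Mourrat (2023). We include a short proof.

**Lemma 3.4.** *The function $D$ is convex on $[0,\infty)^n$.*

*Proof.* We have $D(y)=\mathbb E(Z\log Z)$, where $Z=\sum_uW_u$ and $W_u=N^{-1}e^{\langle x_u,c\rangle-y([n])}$. The covariance matrix of $(\langle x_u,c\rangle)_{u\in G}$ is linear in $y$. Along a line segment it therefore has a constant derivative $\Gamma$. By Gaussian integration by parts, differentiating the expectation of a function of $W$ along the segment amounts to applying the operator
$$\mathcal L=\tfrac12\sum_{u,v}\Gamma_{uv}W_uW_v\,\partial_{W_u}\partial_{W_v}.$$
Put $p_u=W_u/Z$, $\gamma_u=\sum_v\Gamma_{uv}p_v$ and $\gamma=\sum_u\gamma_up_u$. Direct differentiation gives $\mathcal L(Z\log Z)=Z\gamma/2$ and
$$\mathcal L^2(Z\log Z)=\frac Z2\sum_{u,v}p_up_v\,(\Gamma_{uv}-\gamma_u-\gamma_v+\gamma)^2\ge0.\qquad∎$$

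*Proof of Theorem 2.5.* We plant along one base at a time, following the order of a greedy algorithm, and then average with Lemma 3.4.

*Step 1: decomposing $y^*$.* Let $i_1,\dots,i_b$ be distinct points forming a base of $[n]$. Given $U(i_1),\dots,U(i_{l-1})$, the variable $U(i_l)$ is uniform on a set of deterministic size $m_l$, and $\prod_lm_l=N$. Define $v$ by $v_{i_l}=\log m_l$, with zeros elsewhere. We call any such $v$ a *base vector*.

We claim that $y^*$ is a convex combination of base vectors. By Lemma 3.1, the orbit sums $(y^*(\Delta))_\Delta$ lie in the base polytope of the polymatroid that $h$ defines on the set of orbits. By Edmonds (1970), each vertex of this polytope comes from an ordering $\Delta_1,\Delta_2,\dots$ of the orbits and has coordinates
$$h(\Delta_1\cup\dots\cup\Delta_j)-h(\Delta_1\cup\dots\cup\Delta_{j-1}).$$
List a smallest base of $\Delta_1$, then one of $\Delta_2$, and so on. This gives a base vector with exactly these orbit sums. Its translates under $G$ are base vectors too, and their average is the invariant vector with the same orbit sums. The claim follows. We write $y^*=\mathbb Ev$ for a random base vector $v$.

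*Step 2: one row.* Let $d_m(\beta)=\mathbb E(Z\log Z)$, where $Z=m^{-1}\sum_{j\le m}W_j$, $W_j=e^{\beta\xi_j-\beta^2/2}$, and the $\xi_j$ are independent standard Gaussian variables. We use the argument of Gallager (1965). For $\rho\in(0,1)$, the map $z\mapsto z^\rho$ is subadditive and concave, so
$$\mathbb EZ^{1+\rho}=\mathbb E(W_1Z^\rho)\le m^{-\rho}e^{\rho(1+\rho)\beta^2/2}+1 .$$
Let $s=\sqrt{2\log m}$ and $1\le a<s$. Take $\beta=s-a$ and $\rho=a/s$. Since $(1+\rho)(1-\rho)^2\le1-\rho$, the first term on the right is at most $e^{-a^2/2}$. Jensen's inequality gives $d_m(\beta)\le\rho^{-1}\log\mathbb EZ^{1+\rho}$. As $d_m(0)=0$, we conclude that for all $a\ge1$,
$$d_m\bigl((s-a)_+\bigr)\le s\,e^{-a^2/2}.\tag{11}$$

*Step 3: one base.* Take $a=\sqrt{\log(e+8L/b)}$. For a base vector $v$, define $\tilde v$ by $\sqrt{2\tilde v_i}=(\sqrt{2v_i}-a)_+$. Consider the model planted with $\tilde v$. Apply the chain rule, keeping only row $i_l$ of $Y$ in the $l$th term:
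$$\operatorname{MI}(U;Y)\ge\sum_l\operatorname{MI}\bigl(U(i_l);Y(i_l,\cdot)\mid U(i_1),\dots,U(i_{l-1})\bigr)=\sum_l\Bigl(\tilde v_{i_l}-d_{m_l}\bigl(\sqrt{2\tilde v_{i_l}}\bigr)\Bigr).$$
By (2), (11) and the Cauchy–Schwarz inequality,
$$D(\tilde v)\le e^{-a^2/2}\sum_l\sqrt{2\log m_l}\le e^{-a^2/2}\sqrt{2Lb}\le b/2 .$$

*Step 4: averaging.* Put $\tilde y=\mathbb E\tilde v$. Lemma 3.4 gives $D(\tilde y)\le b/2$. By the triangle inequality in $L^2$ and the Cauchy–Schwarz inequality,
$$\operatorname{val}(y^*)-\operatorname{val}(\tilde y)\le\Bigl(\mathbb E\sum_i\bigl(\sqrt{2v_i}-\sqrt{2\tilde v_i}\bigr)^2\Bigr)^{1/2}\le a\sqrt b .$$
In the model planted with $\tilde y$, the expected maximum is at least $\mathbb Eg_U(Y)=\operatorname{val}(\tilde y)$. The maximum is a 1-Lipschitz function of the matrix, so (3) yields
$$\mathbb EM_G\ge\operatorname{val}(\tilde y)-\sqrt{2D(\tilde y)}\ge\Phi_G-a\sqrt b-\sqrt b.\qquad∎$$

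## 4. Discussion

With $\lambda=\Phi_G^2/B$, Theorem 2.2 bounds the relative error by a multiple of $(\log\lambda/\lambda)^{1/3}$ for large $\lambda$. For transitive groups, Theorem 2.5 raises the exponent to $1/2$. The wreath products of Section 2 show that it cannot exceed $1$. Is $1$ the correct exponent for all permutation groups?

We make no claim about the leading constant when $\lambda$ stays bounded. That range includes the action of $\{\pm1\}^m/\{\pm\mathbf 1\}$ on $\binom m2$ two-point orbits through the products $u_iu_j$. Up to scaling and a common additive term, its field is the Sherrington–Kirkpatrick Hamiltonian. A formula valid for all groups would therefore have to contain Parisi's. It may be more realistic to ask which transitive groups with base size of order $\log|G|$ are still extremal.

Finally, the group structure enters Lemma 3.2 only through the fact that the law of $F$ does not depend on the planted permutation. For an arbitrary set of allowed assignments this fails, and the uniform distribution need not be the right one to plant. We do not know what should replace $B$ in that setting.
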